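# Testing Pareto Optimal Committees under Ordinal Set Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a committee is Pareto optimal depends on how preferences over alternatives are extended to preferences over sets. Aziz, Lang and Monnot examined five extensions and found a polynomial-time test for one of them, the 'worst' extension. We determine how far this result can be pushed. We consider all extensions, complete or not, that are transitive, monotone, nontrivial and polynomial-time computable, and that depend only on the relative order of the alternatives being compared. If such an extension differs from 'worst' for all large committee sizes (a polynomially dense set of sizes suffices), then testing Pareto optimality is coNP-complete, even for dichotomous preferences. For strict preferences there is one further exception: comparing the worst members and breaking ties by the second worst. We give a matching algorithm for it, and prove coNP-completeness for every extension in the class that differs from both on strict preferences, in the same sense. We also show that, for strict preferences, some Pareto optimal committee can be computed in polynomial time under every extension in the class.

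## 1 Introduction

A committee is hard to defend if another committee of the same size is better for some agent and at least as good for all. To apply this criterion, one needs preferences over committees, whereas agents usually rank only single alternatives. The two are connected by a *set extension*, and each extension gives its own notion of Pareto optimality.

Aziz, Lang and Monnot (2018) studied the responsive, downward lexicographic, upward lexicographic, 'best' and 'worst' extensions. Testing Pareto optimality turned out to be coNP-complete for the first four and polynomial for the last. They proposed other extensions as a direction for future work. There are many candidates. An agent may care about the median member of a committee, about its best and worst members together, or about several ranks in some order of priority. She may also leave some committees incomparable. Which of these attitudes admit an efficient test?

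**Contributions.** We answer this question for all *ordinal* extensions at once. These are the transitive, monotone, nontrivial and polynomial-time computable extensions under which a comparison depends only on the relative order of the members of the two committees. The class contains all the examples above. It does not contain extensions that use absolute positions, such as sums of Borda scores.

An extension can behave differently at different committee sizes. Our lower bounds therefore assume that it departs from the tractable cases on a *dense* set of sizes, meaning one with at most polynomial gaps. Table 1 lists the results.

For weak preferences, the known positive result cannot be extended: an ordinal extension that differs from 'worst' on a dense set of sizes has a coNP-complete test.

For strict preferences, the same statement is false unless P = NP. The *'two worst'* extension compares worst members and breaks ties by second worst members, and we test it by bipartite matching. We then prove that it is the only additional exception. For example, hardness returns if the third worst member is used as a further tie-breaker, if the two worst ranks are examined in the opposite order, or if neither of them is allowed to deteriorate. The main step is a structural lemma showing that every other ordinal extension protects some rank against any loss, possibly on condition that the two worst members stay fixed.

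We also consider computing some Pareto optimal committee. For strict preferences this is easy under every ordinal extension. For dichotomous preferences we give upper and lower bounds in terms of a parameter $g(k)$ of the extension.

| Problem | Preferences | In P | Hard |
|---|---|---|---|
| Verification (Th. 2) | weak | $K$ finite | coNP-complete if $K$ is dense, even for dichotomous preferences |
| Verification (Th. 1, 3) | strict | $K^s$ finite | coNP-complete if $K^s$ is dense |
| Computation (Th. 4) | strict | always | |
| Computation (Th. 5) | dichotomous | $g$ bounded | NP-hard if $g(k)\ge k^\varepsilon$ on a dense set, for some $\varepsilon>0$ |

*Table 1. Results for an ordinal extension. $K$ is the set of sizes at which it differs from 'worst'. $K^s$ is the set of sizes at which it differs, on strict preferences, from both 'worst' and 'two worst'.*

## 2 Related Work

The closest work is that of Aziz et al. (2018) and its journal version (Aziz and Monnot, 2020), which treats the five extensions under both dichotomous and strict preferences. We use their theorem that Pareto optimality under 'worst' can be tested in polynomial time for weak preferences. Like them, we reduce from Vertex Cover, and the algorithms of Section 8 adapt their serial dictatorship. Hardness for their other four extensions is of course not new. What we add is an argument that applies without an explicit description of the extension.

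Later work keeps to particular extensions or to additive utilities. Lainé et al. (2025) determine which voting rules are efficient for the responsive and lexicographic extensions. Schünke (2026) studies Pareto optimal approval committees on restricted domains, and Becker et al. (2026) obtain a tractable test by allowing fractional committees to dominate. Dong (2026) shows that combining Pareto optimality with justified representation is NP-hard.

A second line of work studies set extensions axiomatically (Barberà et al., 2004). Bossert (1995) characterizes rank-ordered lexicographic orderings of sets of fixed size, and Gevers (1979) and Roberts (1980) prove related theorems on dictatorial ranks in welfare comparisons. Our Lemma 4 is in the spirit of these results. We prove it directly, since we need it for incomplete relations.

## 3 Setup

There are $n\ge1$ agents and a set $A$ of $m$ alternatives. Agent $i$ has a weak order $\succsim_i$ on $A$, with strict part $\succ_i$ and indifference $\sim_i$. The order is *strict* if it has no ties. It is *dichotomous* if it has two equivalence classes, in which case the agent *approves* the first. A *prefix* is the set of alternatives that are at least as good as some given alternative.

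Let $S_k(A)$ be the set of committees of size $k$. When an order is understood, we list the members of $X\in S_k(A)$ as $x_1\succsim\dots\succsim x_k$, and similarly for other letters. The index $t$ is the *rank* of $x_t$.

A set of positive integers is *dense* if, for some polynomial $p$, it meets $[s,p(s)]$ for every integer $s\ge1$.

An instance of Vertex Cover consists of a graph $G=(V,E)$ with $\nu$ vertices and an integer $q$ with $1\le q<\nu$. It asks whether some set of $q$ vertices meets every edge. The problem is NP-complete (Garey and Johnson, 1979).

## 4 Ordinal Set Extensions and Pareto Optimality

**Ordinal extensions.** A *set extension* $\mathcal E$ assigns a reflexive and transitive relation $\succsim^{\mathcal E}$ on $S_k(A)$ to every finite weakly ordered set $(A,\succsim)$ and every $k\le|A|$. The responsive extension is given by $X\succsim^{RS}Y$ iff $x_t\succsim y_t$ for all $t$. Equivalently, $|X\cap P|\ge|Y\cap P|$ for every prefix $P$.

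We call $\mathcal E$ *ordinal* if $X\succsim^{\mathcal E}Y$ can be decided in polynomial time and the following hold.

- *Monotonicity.* If $X\succsim^{RS}Y$, then $X\succsim^{\mathcal E}Y$.
- *Nontriviality.* If $x_k\succ y_1$, then $X\succ^{\mathcal E}Y$.
- *Invariance.* If an isomorphism of weak orders from $X\cup Y$ to $X'\cup Y'$ maps $X$ to $X'$ and $Y$ to $Y'$, then $X\succsim^{\mathcal E}Y$ iff $X'\succsim^{\mathcal E}Y'$. The two pairs may lie in different ordered sets.

**Example 1.** The following extensions are ordinal.

- The responsive extension, and its variants that require $x_t\succsim y_t$ only for some ranks, such as $t\in\{1,k\}$.
- Comparison of a single rank: $1$ ('best'), $\lceil k/2\rceil$ (median), or $k$ ('worst', denoted $\mathcal W$).
- Lexicographic comparison of the ranks $1,\dots,k$ ($DL$), or of the ranks $k,\dots,1$ ($UL$).
- The *'two worst'* extension $\mathcal W_2$, under which $X\succsim^{\mathcal W_2}Y$ iff either $x_k\succ y_k$, or $x_k\sim y_k$ and $x_{k-1}\succsim y_{k-1}$. For $k=1$ we let $\mathcal W_2=\mathcal W$.

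**Efficiency and exchanges.** A committee $X$ is an *improvement* over $W$ if $X\succsim_i^{\mathcal E}W$ for all agents $i$, strictly for at least one. If there is no improvement, $W$ is Pareto optimal, or *$\mathcal E$-efficient*.

Fix $W\in S_k(A)$ and put $B=A\setminus W$. Every other committee has the form $X=(W\setminus R)\cup S$, where $S\subseteq B$, $R\subseteq W$ and $|S|=|R|\ge1$. We call $(S,R)$ an *exchange*.

A *$d$-constraint* is a pair $(C,D)$ with $C\subseteq B$, $D\subseteq W$ and $|D|=d$. An exchange *satisfies* it if
$$|S\cap C|\le|R\cap D|,$$
or equivalently if $|S\setminus C|\ge|R\setminus D|$. A violation is *firm* if $d=1$ or $|D\setminus R|\ge2$.

Constraints translate into preferences through the set $P(C,D)=(B\setminus C)\cup(W\setminus D)$. This set contains $k-d$ members of $W$, and
$$|X\cap P(C,D)|=k-d+|R\cap D|-|S\cap C|. \tag{1}$$

We end the section by showing that $d$-constraints can express Vertex Cover for every $d<k$.

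**Lemma 1.** *Given an instance $(G,q)$ of Vertex Cover and integers $k\ge\nu^2$ and $1\le d<k$, one can construct, in time polynomial in $k$, disjoint sets $W,B$ with $|W|=k$ and a family of $d$-constraints such that:*

1. *for a yes-instance, some exchange satisfies all the constraints;*
2. *for a no-instance, every exchange firmly violates some constraint.*

*Proof.* In each of three cases, $Z$ is a set of dummy alternatives that brings the size of $W$ up to $k$.

*Case $d=1$.*

- Let $B=V$ and $W=W_0\cup Z$, with $|W_0|=\nu-q$.
- Include $(C,\{w\})$ for each $w\in W_0$ and each $C$ that is a single vertex or an edge.

If $S$ is the complement of a vertex cover of size $q$, then $(S,W_0)$ satisfies all the constraints. Conversely, suppose $(S,R)$ satisfies them. The single-vertex constraints force $W_0\subseteq R$, so $|S|\ge\nu-q$. The edge constraints force $S$ to be independent. Thus $(G,q)$ is a yes-instance. All violations are firm by definition.

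*Case $2\le d\le\nu+1$.*

- Let $B$ consist of $q$ new alternatives, and let $W=V\cup Z$.
- Choose pairwise disjoint sets $Z_0,\dots,Z_q\subseteq Z$ of size $d-2$. This is possible because $(q+1)(d-2)\le\nu(\nu-1)\le|Z|$.
- Include $(\{c\},e\cup Z_h)$ for each $c\in B$, $e\in E$ and $0\le h\le q$.

If $R$ is a vertex cover of size $q$, then $(B,R)$ satisfies all the constraints. In a no-instance, take any exchange $(S,R)$. Since $|R|\le q$, the set $R$ misses some edge $e$ and some $Z_h$. For any $c\in S$, the constraint $(\{c\},e\cup Z_h)$ is firmly violated.

*Case $d\ge\nu+2$.* Let $B=V$ and $W=W_0\cup Z$, with $|W_0|=q$. We specify $D$ through its complement $H=W\setminus D$, whose size $k-d$ lies between $1$ and $|Z|$. A constraint then reads $|S\setminus C|\ge|R\cap H|$.

- For each $z\in Z$, include one constraint with $C=V$ and $z\in H\subseteq Z$.
- For each $w\in W_0$ and $e\in E$, include one constraint with $C=V\setminus e$ and $H\cap W_0=\{w\}$.

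If $S$ is a vertex cover of size $q$, then $(S,W_0)$ satisfies all the constraints. In a no-instance, take any exchange $(S,R)$. If $R$ meets $Z$, a constraint of the first kind is violated. Otherwise $R\subseteq W_0$, so $|S|\le q$ and $S$ misses an edge $e$. The constraint for $e$ and any $w\in R$ is then violated. In both cases the violation is firm, since $|R|=|S|\le\nu\le d-2$. ∎

## 5 'Two Worst' Set Extension

We first present the new tractable case.

**Theorem 1.** *For strict preferences, one can decide in polynomial time whether a committee is $\mathcal W_2$-efficient, and find an improvement if it is not.*

*Proof.* The case $k=1$ is immediate, so let $k\ge2$. Let $\ell_i$ and $s_i$ be agent $i$'s worst and second worst members of $W$. Define
$$U=\{c\notin W: c\succ_i\ell_i\text{ for all }i\},\qquad \Gamma(c)=\{\ell_i: s_i\succ_i c\}\quad(c\in U),$$
and let $\Gamma(S)=\bigcup_{c\in S}\Gamma(c)$.

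Consider an exchange $(S,R)$. Agent $i$ is worse off if some member of $S$ is below $\ell_i$. Suppose that none is. If $\ell_i\in R$, she is strictly better off. If $\ell_i\notin R$, her worst member is unchanged, and she is weakly better off exactly when no member of $S$ is below $s_i$. Hence all agents are weakly better off iff
$$S\subseteq U\quad\text{and}\quad\Gamma(S)\subseteq R. \tag{2}$$

We claim that an improvement exists iff some nonempty $S\subseteq U$ has $|\Gamma(S)|\le|S|$. Necessity follows from (2). For sufficiency we may assume $|S|\le k$, since otherwise any $k$-subset of $S$ also satisfies the inequality. Choose $R\subseteq W$ of size $|S|$ that contains $\Gamma(S)$. If $\Gamma(S)$ is empty, choose it to contain $\ell_1$. Then (2) holds and $R$ contains some $\ell_i$, so the exchange is an improvement.

The existence of such an $S$ is decided by the standard test for positive surplus in a bipartite graph (Lovász and Plummer, 1986). Join each $c\in U$ to the members of $\Gamma(c)$. For each $c$ in turn, add a twin $c'$ with the same neighbours, and look for a matching that covers $U\cup\{c'\}$. By Hall's theorem, one exists iff $|\Gamma(S)|\ge|S|$ for all $S\subseteq U$, with strict inequality whenever $c\in S$.

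So $W$ is efficient iff all $|U|$ matchings exist. If one does not, the matching algorithm yields a set violating Hall's condition, and identifying $c'$ with $c$ in that set gives the required $S$. ∎

**Example 2.** Let $W=\{a,b,e\}$ and consider the profile
$$1: e,a,c,d,b\qquad\qquad 2: e,b,c,d,a.$$
Here $U=\{c,d\}$ and $\Gamma(c)=\Gamma(d)=\{a,b\}$. No single replacement is a $\mathcal W_2$-improvement, but $\{c,d,e\}$ is one. If $d$ is deleted, $W$ becomes $\mathcal W_2$-efficient, although $\{a,c,e\}$ is still a $\mathcal W$-improvement.

## 6 Other Set Extensions: Weak Preferences

Fix an ordinal extension $\mathcal E$ and a size $k$. Under a dichotomous order, the comparison of two committees depends only on their numbers of approved members. Indeed, invariance lets us work in one fixed order with $2k$ approved and $2k$ other alternatives, and there monotonicity makes committees with equal numbers indifferent.

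Call $t\in\{1,\dots,k\}$ a *jump* if having $t$ approved members is strictly better than having $t-1$. Let $J_k$ be the set of jumps. For $a\ge b$, having $a$ approved members is weakly better than having $b$, and strictly better iff $(b,a]$ contains a jump. The set $J_k$ is nonempty by nontriviality, and it can be computed in time polynomial in $k$.

**Lemma 2.** *If $J_k=\{k\}$, then $\mathcal E$ agrees with $\mathcal W$ at size $k$ on all weak orders.*

*Proof.* By invariance, we may add alternatives until every equivalence class has at least $k$ members. For a committee $X$, let $X^-$ consist of $k$ members of the class of $x_k$. We claim that $X\sim^{\mathcal E}X^-$.

If $x_1\sim x_k$, this follows from monotonicity. Otherwise, let $X^+$ consist of $x_k$ and $k-1$ members of the class of $x_1$. Then $X^+\succsim^{\mathcal E}X\succsim^{\mathcal E}X^-$. The order on $X^+\cup X^-$ is dichotomous, and these two committees have $k-1$ and $0$ approved members. Hence $X^+\sim^{\mathcal E}X^-$, which proves the claim.

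Finally, by monotonicity and nontriviality, $X^-$ and $Y^-$ compare in the same way as $x_k$ and $y_k$. ∎

**Theorem 2.** *Let $\mathcal E$ be an ordinal extension, and let $K$ be the set of sizes at which it differs from $\mathcal W$. If $K$ is finite, testing $\mathcal E$-efficiency is in P. If $K$ is dense, the problem is coNP-complete, even for dichotomous preferences.*

*Proof.* If $K$ is finite, we enumerate all committees when $k\in K$, and use the test of Aziz et al. (2018) for $\mathcal W$ otherwise.

The problem is always in coNP, since an improvement can be checked in polynomial time. Suppose that $K$ is dense, with polynomial $p$, and let $(G,q)$ be an instance of Vertex Cover. By Lemma 2, a search through $[\nu^2,p(\nu^2)]$ finds a size $k$ with a jump $j<k$. Apply Lemma 1 with $d=k-j$, and create the following agents.

- For each constraint $(C,D)$, a *constraint agent* approves $P(C,D)$.
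- For each $w\in W$, an *auxiliary agent* approves $B$ and some $j-1$ members of $W\setminus\{w\}$.

Each constraint agent approves $j$ members of $W$. By (1), and because $j$ is a jump, she is weakly better off after an exchange iff it satisfies her constraint. So $W$ is efficient in a no-instance.

In a yes-instance, take an exchange $(S,R)$ that satisfies all the constraints. No auxiliary agent loses, since each approves all of $S$. For $w\in R$, the auxiliary agent of $w$ goes from $j-1$ approved members to at least $j$, and so gains strictly. Thus $W$ is not efficient. ∎

In particular, the restriction to strict preferences in Theorem 1 cannot be dropped unless P = NP.

## 7 Other Set Extensions: Strict Preferences

With strict preferences, an exchange can improve some ranks and worsen others, and an extension may resolve this conflict in many ways. We need to identify a loss that cannot be compensated.

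Fix an ordinal extension $\mathcal E$ and a size $k$. By invariance, its behaviour on strict preferences is described by one reflexive and transitive relation on the $k$-subsets of $\mathbb Q$, where larger numbers are better. We keep the notation $\succsim^{\mathcal E}$ for this relation, and write $X\ge Y$ if $x_t\ge y_t$ for all $t$.

**Lemma 3.** *There is a nonempty set $T_k$ of ranks, computable in time polynomial in $k$, with the following property. If $X\ge Y$, then $X\succ^{\mathcal E}Y$ iff $x_t>y_t$ for some $t\in T_k$.*

*Proof.* Call $(X,Y)$ a *$t$-step* if $x_t>y_t$ and the two sets agree at all other ranks. All $t$-steps are isomorphic, so either all are strict preferences or all are indifferences. Let $T_k$ be the set of $t$ for which they are strict.

For $X\ge Y$, put $Z^t=\{x_1,\dots,x_t,y_{t+1},\dots,y_k\}$. Then $Z^0=Y$ and $Z^k=X$, and for each $t$, either $Z^t=Z^{t-1}$ or $(Z^t,Z^{t-1})$ is a $t$-step. By transitivity, $X\succ^{\mathcal E}Y$ iff one of these steps is strict. Nontriviality now gives $T_k\ne\emptyset$. ∎

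**Lemma 4.** *For $k\ge3$, at least one of the following holds on strict preferences.*

- *(a) $\mathcal E$ agrees with $\mathcal W$ or with $\mathcal W_2$ at size $k$.*
- *(b) $X\not\succsim^{\mathcal E}Y$ whenever $x_{k-1}<y_{k-1}$.*
- *(c) There is a rank $j\le k-2$ such that $X\not\succsim^{\mathcal E}Y$ whenever $x_j<y_j$, $x_{k-1}=y_{k-1}$ and $x_k=y_k$.*

*A case that holds, together with the extension in (a) or the rank in (c), can be found in time polynomial in $k$.*

*Proof.* For $1\le j\le k-2$, call $X$ a *$j$-drop* of $Y$ if the two sets have the same two worst members and
$$x_1>\dots>x_{j-1}>y_1>\dots>y_j>x_j>\dots>x_{k-2}>y_{j+1}.$$
For $j=1$, the chain starts at $y_1$. These conditions determine the order on $X\cup Y$. By invariance, $X\succsim^{\mathcal E}Y$ therefore holds for all $j$-drops or for none.

*Step 1. If it holds for no $j$-drop, then (c) holds with this $j$.* Let $X$ and $Y$ have the same two worst members, with $x_j<y_j$. Choose a $j$-drop $X'$ of $Y$ whose first $j-1$ members exceed $x_1$, and whose members of ranks $j,\dots,k-2$ lie strictly between $\max(x_j,y_{j+1})$ and $y_j$. Then $X'\ge X$. So $X\succsim^{\mathcal E}Y$ would imply $X'\succsim^{\mathcal E}Y$, a contradiction.

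From now on, assume that for every $j\le k-2$, each $j$-drop of a set is weakly preferred to that set.

*Step 2. Any sets $X,Y$ with the same two worst members are indifferent.* Put $\delta=x_{k-2}$ and $Y^{k-1}=Y$. The member of rank $k-1$ in $Y^{k-1}$ is below $\delta$. For $j=k-2,\dots,1$, choose a $j$-drop $Y^j$ of $Y^{j+1}$ whose member of rank $j$ is below $\delta$. This is possible because the member of rank $j+1$ in $Y^{j+1}$ is below $\delta$, and the new members of ranks $j,\dots,k-2$ can be placed arbitrarily close above it.

All members of $Y^1$ are below $\delta$, and its two worst members are those of $X$. Hence $X\ge Y^1$, and
$$X\succsim^{\mathcal E}Y^1\succsim^{\mathcal E}Y^2\succsim^{\mathcal E}\dots\succsim^{\mathcal E}Y^{k-1}=Y.$$
By symmetry, $X\sim^{\mathcal E}Y$.

*Step 3. Either (a) or (b) holds.* By Step 2, we can replace the first $k-2$ members of two sets by the same large numbers without changing their comparison. So, by invariance, $X\succsim^{\mathcal E}Y$ holds for all or for none of the pairs with
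$$y_{k-1}>x_{k-1}>x_k>y_k. \tag{3}$$

Suppose it holds for none. Given any $X,Y$ with $x_{k-1}<y_{k-1}$, choose $X'\ge X$ whose two worst members lie strictly between $\max(x_{k-1},y_k)$ and $y_{k-1}$. The pair $(X',Y)$ satisfies (3), so $X'\not\succsim^{\mathcal E}Y$, and hence $X\not\succsim^{\mathcal E}Y$. This is (b).

Suppose it holds for all. Given any $X,Y$ with $x_k>y_k$, choose a $k$-set $Z$ strictly between $y_k$ and $\min(x_k,y_{k-1})$. Nontriviality gives $X\succ^{\mathcal E}Z$, and $(Z,Y)$ satisfies (3). Thus $X\succ^{\mathcal E}Y$.

It remains to compare sets with $x_k=y_k$ and $x_{k-1}>y_{k-1}$. By Step 2 and monotonicity, $X\succsim^{\mathcal E}Y$. By Step 2 and invariance, this preference is always strict or never strict. The first possibility is $\mathcal W_2$ and the second is $\mathcal W$, so (a) holds.

The whole case distinction is decided by at most $k$ comparisons under $\mathcal E$. ∎

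**Theorem 3.** *Let $\mathcal E$ be an ordinal extension, and let $K^s$ be the set of sizes at which it differs, on strict preferences, from both $\mathcal W$ and $\mathcal W_2$. For strict preferences, testing $\mathcal E$-efficiency is in P if $K^s$ is finite, and coNP-complete if $K^s$ is dense.*

*Proof.* Suppose that $K^s$ is finite. For $k\le2$ and for $k\in K^s$, we enumerate all committees. For any other size, $T_k$ tells us whether $\mathcal E$ agrees with $\mathcal W$ or with $\mathcal W_2$. We then apply the test of Aziz et al. (2018) or Theorem 1.

Suppose that $K^s$ is dense, with polynomial $p$, and let $(G,q)$ be an instance of Vertex Cover. Using Lemma 4, find $k\in[\nu^2,p(\nu^2)]$ for which (b) or (c) holds. In case (b) put $j=k-1$, and in case (c) take the rank $j$ given there. Apply Lemma 1 with $d=k-j$. We describe strict orders as lists of blocks, ordered arbitrarily inside unless stated otherwise.

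- For each constraint $(C,D)$, create *constraint agents* with the order
$$B\setminus C,\quad W\setminus D,\quad C,\quad D.$$
If $d=1$, there is one such agent. If $d\ge2$, there is one for each pair of members of $D$, and she ranks that pair last.
- For each $w\in W$, create an *auxiliary agent* with the order $B,\ W\setminus\{w\},\ w$.

Consider a yes-instance. Let $X$ result from an exchange $(S,R)$ that satisfies all the constraints. We check that every prefix of a constraint agent contains at least as many members of $S$ as of $R$:

- A prefix ending in the first block contains no member of $R$.
- A prefix ending in the second or third block contains $S\setminus C$, and at most $|R\setminus D|\le|S\setminus C|$ members of $R$.
- A prefix ending in the last block contains all of $S$.

Hence $X\succsim^{RS}W$ for every constraint agent. The same holds for the auxiliary agents, who rank all of $S$ above all of $R$.

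Now take the auxiliary agent of some $w\in R$. For $t<k$, her prefix ending at $w_t$ contains all of $S$ but not all of $R$. It therefore contains at least $t+1$ members of $X$, so $x_t\succ w_t$. Also $x_k\succ w_k$, because $w_k=w$ is her last alternative and is not in $X$. By Lemma 3 she strictly prefers $X$. Thus $W$ is not efficient.

Consider a no-instance, and let $X\ne W$. The corresponding exchange firmly violates some constraint $(C,D)$. For each agent of this constraint, $P(C,D)$ is the prefix ending at $w_j$. By (1), it contains fewer than $j$ members of $X$, so $w_j\succ x_j$.

In case (b), this already gives $X\not\succsim^{\mathcal E}W$. In case (c), we have $d\ge2$, and firmness gives two members of $D$ that remain in $X$. For the agent who ranks these two last, they are the two worst members of both $X$ and $W$. So again $X\not\succsim^{\mathcal E}W$. Thus $W$ is efficient. ∎

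**Remark 1.** Theorems 2 and 3 leave out extensions for which $K$ or $K^s$ is infinite but not dense. The reductions still work at every size $k\ge4$ in that set, for graphs with $\nu=\lfloor\sqrt k\rfloor$ vertices. A polynomial-time test for such an extension would therefore give Vertex Cover circuits of polynomial size for infinitely many $\nu$. If no such circuits exist, testing is in P *exactly* when $K$, respectively $K^s$, is finite.

**Remark 2.** The profile in Theorem 3 depends on the extension through $d$. Some dependence is unavoidable for reductions of this kind. Unless P = NP, no polynomial reduction to strict profiles can make $W$ fail $RS$-efficiency in yes-instances and be both $DL$- and $UL$-efficient in no-instances.

To see this, start with $S=A\setminus W$ and $R=W$. Repeatedly delete a member of $R$ that some agent ranks first in $S\cup R$, or a member of $S$ that some agent ranks last in $S\cup R$. If an exchange $(S^*,R^*)$ is an $RS$-improvement, none of its members is ever deleted, because each agent's best member of $S^*\cup R^*$ is in $S^*$ and her worst is in $R^*$.

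On the other hand, if the process stops with $S\cup R\neq\emptyset$, then each agent's best remaining alternative is in $S$ and her worst is in $R$. Trimming the larger set to the size of the smaller gives a $DL$-improvement if $|S|\le|R|$, and a $UL$-improvement otherwise. The process would thus separate yes-instances from no-instances in polynomial time.

## 8 Computing Pareto Optimal Committees

Both algorithms in this section are serial dictatorships. They maintain a nonempty family of committees, initially $S_k(A)$. Each agent in turn keeps a nonempty subfamily whose members she finds indifferent to one another and strictly better than those she discards. Any committee $X$ in the final family is efficient. Indeed, a committee that everyone weakly prefers to $X$ is never discarded, so everyone is indifferent between the two.

A *box* is a nonempty family $[F,L]=\{X\in S_k(A):F\subseteq X\subseteq L\}$. For $P\subseteq A$, put $M=F\cup(L\cap P)$. The members of $[F,L]$ that maximize $|X\cap P|$ form the box $[M,L]$ if $|M|\le k$, and the box $[F,M]$ otherwise. We call this operation *refining by $P$*.

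**Theorem 4.** *For strict preferences and every ordinal extension $\mathcal E$, an $\mathcal E$-efficient committee can be computed in polynomial time.*

*Proof.* Start with the box $[\emptyset,A]$. When an agent receives $[F,L]$, let $Y$ consist of $F$ and her best $k-|F|$ alternatives in $L\setminus F$. Then $Y\succsim^{RS}X$ for every $X$ in the box. By Lemma 3, she is indifferent between $X$ and $Y$ if $x_t=y_t$ for all $t\in T_k$, and strictly prefers $Y$ otherwise.

Let $P_t$ be her prefix ending at $y_t$. The maximum of $|X\cap P_t|$ over the box is $t$, and $X$ attains it iff $x_t=y_t$. Refine successively by $P_t$ for all $t\in T_k$. Since $Y$ survives each refinement, these maxima do not change. The result is therefore a box containing exactly the committees of $[F,L]$ that she finds indifferent to $Y$. ∎

For dichotomous preferences, the complexity depends on the jumps. Let $t(k)$ be the smallest $t\in J_k$ with $t+1\notin J_k$, and define
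$$g(k)=\begin{cases}k-t(k)&\text{if }k\in J_k,\\ k&\text{otherwise.}\end{cases}$$
For example, $g=0$ for $RS$, $DL$, $UL$, $\mathcal W$ and $\mathcal W_2$. For $k\ge3$, we have $g(k)=k$ for the 'best' and median extensions, and $g(k)=k-1$ when exactly the best and worst ranks matter.

**Theorem 5.** *Let $\mathcal E$ be an ordinal extension. For dichotomous preferences, an $\mathcal E$-efficient committee can be computed in time $(m+1)^{2g(k)}\,\mathrm{poly}(n,m)$. If $\{k:g(k)\ge k^\varepsilon\}$ is dense for some $\varepsilon>0$, the problem is NP-hard under Turing reductions.*

*Proof.* Write $t=t(k)$ and $g=g(k)$, and let $P_i$ be the set approved by agent $i$.

*Upper bound.* If $k\notin J_k$, run serial dictatorship on an explicit list of all committees. So let $k\in J_k$, and start with the box $[\emptyset,A]$.

As long as some untreated agent has $|P_i\cap L|\ge k$, treat her by refining by $P_i$. Since $k$ is a jump, this keeps exactly her optimal committees. Afterwards every untreated agent has $|P_i\cap L|<k$, and this remains true as $L$ shrinks. Treat these agents in any order. Let $\mu$ be the maximum of $|X\cap P_i|$ over the current box.

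- If $\mu<\min J_k$, the agent is indifferent throughout the box, and we leave it unchanged.
- If $\mu\in J_k$, we refine by $P_i$.
- Otherwise $\mu>t$, so each of her optimal committees has at least $t$ approved members. Such a committee omits fewer than $g$ members of $P_i\cap L$ and contains at most $g$ other alternatives. We list these at most $(m+1)^{2g}$ candidates, keep her optimal committees in the box, and finish the serial dictatorship on the list.

*Lower bound.* Given $(G,q)$, the density assumption lets us find a size $k$, polynomial in $\nu$, with $g\ge\nu^2$. We use the fact that if some committee is optimal for every agent, then so is every efficient committee.

Suppose first that $k\notin J_k$, and put $j=\max J_k$. For each $w\in W$, take the profile from the proof of Theorem 2 for this $j$, keeping the constraint agents and only the auxiliary agent of $w$. Compute an efficient committee for each of these $k$ profiles.

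A committee with at least $j$ approved members for every agent must differ from $W$ and satisfy all the constraints, so none exists in a no-instance. In a yes-instance, one exists for some $w$. It is optimal for every agent, since $j$ is the largest jump. The committee computed for that profile then also gives everyone at least $j$ approved members. This decides the instance.

Suppose now that $k\in J_k$, so that $t=k-g$.

- Add $g+1-q$ disjoint edges on new vertices to $G$. The resulting graph $G'=(V',E')$ has a vertex cover of size $g+1$ iff $(G,q)$ is a yes-instance.
- Let $A=V'\cup F$, where $F$ consists of $t-1$ new alternatives.
- For each $e\in E'$, create an agent who approves $e\cup F$.

Each agent approves $t+1$ alternatives. Since $t$ is a jump and $t+1$ is not, a committee is optimal for her iff it contains at least $t$ of them. The union of $F$ and a vertex cover of size $g+1$ is thus a committee that is optimal for everyone.

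Conversely, let $X$ be optimal for everyone. If $F\subseteq X$, then $X\setminus F$ is a vertex cover of size $g+1$. Otherwise $X$ omits exactly one member of $F$, and its $g+2$ vertices include both ends of every edge. Deleting one of them leaves a vertex cover of size $g+1$. Hence $(G,q)$ is a yes-instance iff the computed efficient committee is optimal for everyone. ∎

## 9 Conclusions

Among ordinal extensions, and subject to the condition on committee sizes, the polynomial-time test of Aziz, Lang and Monnot extends to no other extension for weak preferences and to exactly one other for strict preferences, unless P = NP. Finding some Pareto optimal committee, by contrast, is easy for strict preferences under every ordinal extension.

Our results on computation are less complete than those on verification. Theorem 5 does not settle extensions for which $g$ is unbounded but grows more slowly than every power of $k$, and we have not classified computation for general weak orders. It would also be interesting to drop invariance, so as to cover extensions based on scores.
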